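# Sharp logarithmic rates for the Krasnoselskii-Mann method with non-self mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $B$ be the closed unit ball of a real Hilbert space $H$, let $T:B\to H$ be inward and non-expansive, and fix $x_0$ with $0<\|x_0\|<1$. We consider all Krasnoselskii-Mann sequences $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ that remain in $B$, where the coefficients $\alpha_n\in[0,1]$ may be chosen with full knowledge of $T$. We prove that, for the worst $T$, the smallest attainable residual $\|x_n-Tx_n\|$ has exact order $1/\sqrt{\log n}$ if $\dim H\ge3$, and $1/\log n$ if $\dim H=2$. In infinite dimension, a positive non-increasing sequence $\{\varepsilon_n\}$ is, up to a constant, a lower bound for all residual sequences of a single mapping if and only if $\sum_n\varepsilon_n^2/n<\infty$. For contractions, linear convergence can fail for every choice of the coefficients.

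## 1 Introduction

Let $T:C\to H$ be a non-expansive mapping with a fixed point, where $C$ is a closed and convex subset of a real Hilbert space $H$. We study the speed of the Krasnoselskii-Mann iteration

$$x_0\in C,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n. \tag{1}$$

For self-mappings, the choice $\alpha_n=\frac12$ gives $\|x_n-Tx_n\|=O(1/\sqrt n)$. Cominetti, Soto and Vaisman [2] proved the bound $\operatorname{diam}(C)/\sqrt{\pi\sum_{k<n}\alpha_k(1-\alpha_k)}$ in every normed space, and it is sharp in that generality [3]. Rates for inexact variants, including those with approximate projections, are given in [4].

For a non-self mapping, the coefficients must also keep the iterates in $C$. Colao and Marino [1] achieved this without projections by the rule

$$\alpha_0=\max\{\tfrac12,h(x_0)\},\qquad \alpha_{n+1}=\max\{\alpha_n,h(x_{n+1})\}, \tag{2}$$

where $h(x):=\inf\{\lambda\ge0:\lambda x+(1-\lambda)Tx\in C\}$. They proved weak convergence to a fixed point when $C$ is strictly convex and $T$ is inward. Their method has been extended to families of mappings [5, 6] and to strict pseudocontractions [7]. As far as we know, this literature does not determine how many steps are needed. In particular, it leaves open whether a better rule than (2) could recover the rate of the self-mapping case.

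We show that no rule can, even on a Euclidean ball. Fix an interior starting point other than the centre. In the worst case, the number of steps needed to reach a residual $\varepsilon$ with the best possible coefficients is

$$\exp\big(\Theta(\varepsilon^{-2})\big)\ \text{ if }\dim H\ge3,\qquad \exp\big(\Theta(\varepsilon^{-1})\big)\ \text{ if }\dim H=2$$

(Theorem 1). For self-mappings, $O(\varepsilon^{-2})$ steps suffice. The mappings in Theorem 1 depend on $\varepsilon$. In infinite dimension we characterize the lower bounds that one fixed mapping can enforce (Theorem 2). We also show that, for contractions with constant $\kappa$ close to $1$, the worst-case error is $n^{-\Theta(1-\kappa)}$ (Theorem 3). The constants depend on the starting point and are not optimized.

All the lower bounds come from one explicit family of mappings. These mappings draw the iterates towards the sphere exponentially fast in $\sum_{k<n}(1-\alpha_k)$, while moving them slowly along it. The curvature of the sphere then forces $\sum_{k<n}(1-\alpha_k)=O(\log n)$.

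Two ingredients of the construction come from elsewhere. Small rotations are the classical slow examples for (1). The radial correction that makes our mappings inward is modelled on control barrier functions [9, 10]. Since (1) is an explicit Euler scheme, the problem is also related to step-size thresholds for invariant sets [8]. Allibhoy and Cortés [9, Remark 5.6] observed numerically that a larger barrier gain restricts the usable Euler steps.

## 2 Main result

Throughout, $B(x,d)$ denotes a closed ball, $B:=B(0,1)$, $D(x):=1-\|x\|^2$, $s_+:=\max\{s,0\}$ and $V:=T-I$.

**Definition 1** For $x\in C$, put $I_C(x):=\{x+c(x'-x):c\ge1,\ x'\in C\}$. A mapping $T:C\to H$ is *inward* if $Tx\in I_C(x)$ for all $x\in C$. It is *weakly inward* if $Tx\in\overline{I_C(x)}$ for all $x\in C$.

For $C=B$, these conditions concern only the points with $\|x\|=1$. At such a point, the first means that $\langle Vx,x\rangle<0$ or $Vx=0$, and the second means that $\langle Vx,x\rangle\le0$.

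**Definition 2** A sequence $\{x_n\}$ is *admissible* if it lies in $C$ and satisfies (1) for some $\{\alpha_n\}\subset[0,1]$. We write

$$t_n:=1-\alpha_n,\qquad \tau_n:=\sum_{k<n}t_k,\qquad\text{so that}\quad x_{n+1}=x_n+t_nVx_n.$$

**Definition 3** For $x_0\in B$, the *optimal worst-case residual* is

$$R_n(x_0):=\sup_T\ \inf_{\{x_k\}}\|x_n-Tx_n\|.$$

Here $T$ ranges over the inward non-expansive mappings $B\to H$, and $\{x_k\}$ ranges over the admissible sequences of $T$ starting at $x_0$.

We first collect some elementary properties.

**Lemma 1** *Let $C$ be nonempty, closed and convex, let $T:C\to H$ be non-expansive and let $\{x_n\}$ be admissible. Then:*

(P1) *$V$ is $2$-Lipschitz and $\|Vx_n\|$ is non-increasing;*

(P2) *$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-t_n(1-t_n)\|Vx_n\|^2$ for every $p\in\operatorname{Fix}(T)$;*

(P3) *if $T$ is weakly inward, and either $C$ is bounded or $T$ is a contraction, then $\operatorname{Fix}(T)\ne\emptyset$;*

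(P4) *if $T$ is weakly inward, $B(x,d)\subset C$, $0<t\le\frac14$ and $d':=(1-3t)d-2t^2\|Vx\|\ge0$, then $B(x+tVx,d')\subset C$.*

*Proof* The Lipschitz bound is clear, and

$$\|Vx_{n+1}\|\le\|Tx_{n+1}-Tx_n\|+\|Tx_n-x_{n+1}\|\le\|Vx_n\|.$$

Property (P2) follows by expanding the squared norm of a convex combination.

Let $P_C$ be the metric projection. In the situation of (P3), $P_CT$ has a fixed point $x$ by the theorem of Browder [11] or that of Banach. Then $\langle Tx-x,x'-x\rangle\le0$ for all $x'\in C$, hence for all $x'\in\overline{I_C(x)}$. Taking $x'=Tx$ gives $Tx=x$.

To prove (P4), let $y\in C$. The mapping $(y+tT(\cdot))/(1+t)$ is a weakly inward contraction, so there is $j\in C$ with $j=y+tVj$. Since $\langle Vj-Vy,j-y\rangle\le0$, we have $\|j-y\|\le t\|Vy\|$. Therefore $\|y+tVy-j\|\le2t^2\|Vy\|$.

Now suppose that $\|\nu\|=1$ and $\langle\nu,\cdot\rangle\le s$ on $C$, and take $y=x+d\nu$. Using $\|Vy-Vx\|\le2d$, we get

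$$\langle\nu,x+tVx\rangle\le s-d+2td+2t^2(\|Vx\|+2d)\le s-d'.$$

This proves (P4), because $C$ is an intersection of closed half-spaces. □

In particular, a weakly inward non-expansive mapping $T:B\to H$ has a fixed point and satisfies $\|Vx\|\le4$ on $B$.

We now construct the slow mappings. Let $\dim H\ge2$ and $0<\|x_0\|<1$, and put $r:=\|x_0\|/\sqrt2$. Choose a unit vector $\mathbf e$ with $\langle x_0,\mathbf e\rangle=r$ and let $E:=\mathbf e^\perp$. We write the points of $B$ as

$$x=y+z\mathbf e,\qquad y\in E,\qquad u:=1-z\in[0,2].$$

Thus $z_0=\|y_0\|=r$. Set

$$K:=4/r^3,\qquad L:=36K,\qquad \beta:=r/150,\qquad \mu:=\beta/8,$$

and fix $\eta>0$, depending only on $r$, such that

$$(KL+1)\eta\le\beta/2,\qquad 4K^2(1+2L)^2\eta\le2\mu/L. \tag{3}$$

Decompose $E$ as an orthogonal Hilbert sum of lines and planes $E_j$, identify each plane with $\mathbb C$, and denote the components of $y$ by $y^j$. Let $A:E\to E$ act on $E_j$ as multiplication by a number $\zeta_j$, real if $E_j$ is a line, such that

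$$\sigma_j:=\operatorname{Re}\zeta_j>0,\qquad|\zeta_j|^2\le\eta\sigma_j. \tag{4}$$

The decomposition and the numbers $\zeta_j$ will be chosen later. Note that $\sigma_j\le\eta$. Put $\sigma:=\inf_j\sigma_j\ge0$ and $Q(y):=\langle Ay,y\rangle=\sum_j\sigma_j\|y^j\|^2$. Then

$$\|Ay\|^2\le\eta Q(y),\qquad\sigma\|y\|^2\le Q(y)\le\eta\|y\|^2.$$

Fix $\theta\in[0,1]$ and define the following functions of $x\in B$:

$$
\begin{aligned}
q&:=Q(y),\qquad\omega:=\theta qe^{-1/q}\quad(\omega:=0\text{ if }q=0),\\
\psi&:=\Psi(q,u):=K(1+Lu)q+\mu(u-1/L)_+^2+\sigma u,\\
w&:=-Ay+\psi\mathbf e,\\
\gamma&:=\langle w,x\rangle+\omega=z\psi-q+\omega,\qquad\lambda:=(\gamma-D/6)_+.
\end{aligned}
$$

Our mapping is

$$Tx:=x+w(x)-\lambda(x)x. \tag{5}$$

The partial derivatives of $\Psi$ are $a:=K(1+Lu)\ge1$ and $b:=KLq+2\mu(u-1/L)_++\sigma$. On $B$ we have

$$\sigma\le b\le\beta,\qquad0\le\lambda\le\psi\le3b,\qquad4a^2q\le b. \tag{6}$$

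The first two chains follow from (3) and $\omega\le q$. For the last inequality, if $u\le2/L$, then $4a^2q\le36K^2q=KLq\le b$. If $u>2/L$, then $b\ge2\mu/L$ and (3) applies.

The definition of $\lambda$ also gives

$$\langle Vx,x\rangle\ge\langle w,x\rangle-\lambda=\min\{z\psi-q,\ D/6-\omega\}, \tag{7}$$

with equality if $\|x\|=1$ or $\lambda=0$.

**Lemma 2** *The mapping* (5) *has the following properties:*

(P5) *$T$ is $(1-\sigma/8)$-Lipschitz, hence non-expansive;*

(P6) *$T\mathbf e=\mathbf e$ and $\|Tx-\mathbf e\|^2\le\|x-\mathbf e\|^2-\frac12(q+u\psi)$;*

(P7) *$T$ is weakly inward, and it is inward if $\theta>0$;*

(P8) *$\|Vx\|\ge\|Ay\|\ge q$.*

*Proof* The functions $w$ and $\gamma$ are continuously differentiable. Let a dot denote the derivative at $x\in B$ in the direction $\xi=f+\ell\mathbf e$, where $f\in E$. Put $G:=Q(f)+b\ell^2$, so that $G\ge\sigma\|\xi\|^2$.

We have $\dot\psi=a\dot q-b\ell$ and $|\dot q|\le2\sqrt{qQ(f)}$. By (6), $|\dot q|\le a|\dot q|\le\sqrt{bQ(f)}$. Hence

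$$-\langle\dot w,\xi\rangle=Q(f)+b\ell^2-a\dot q\ell\ge G/2,\qquad\dot\psi^2\le2bG.$$

The derivative of $q\mapsto qe^{-1/q}$ lies in $[0,1]$, so

$$|\dot\gamma|\le\psi|\ell|+|\dot\psi|+|\dot q|\le2\sqrt{bQ(f)}+4b|\ell|\le\sqrt{20bG}.$$

It follows that

$$\|\dot w\|^2+\dot\gamma^2\le(\eta+22b)G\le G/4\le-\tfrac12\langle\dot w,\xi\rangle.$$

Now take $x,x'\in B$ and put $\xi:=x-x'$. Let $\Delta$ denote the value at $x$ minus the value at $x'$, and put $\mathcal E:=-\langle\Delta w,\xi\rangle$. Integrating along the segment and using Jensen's inequality, we obtain

$$\|\Delta w\|^2+(\Delta\gamma)^2\le\mathcal E/2,\qquad\mathcal E\ge\sigma\|\xi\|^2/2. \tag{8}$$

Let $\bar x:=(x+x')/2$, $\bar\lambda:=(\lambda(x)+\lambda(x'))/2$ and $g:=\gamma-D/6$. Then

$$\Delta V=\Delta w-(\Delta\lambda)\bar x-\bar\lambda\xi,\qquad\langle\bar x,\xi\rangle=3(\Delta g-\Delta\gamma).$$

Since $\lambda=g_+$, we have $\Delta\lambda\,\Delta g\ge(\Delta\lambda)^2$. Therefore

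$$2\Delta\lambda\langle\bar x,\xi\rangle\ge6(\Delta\lambda)^2-6\Delta\lambda\,\Delta\gamma\ge3(\Delta\lambda)^2-3(\Delta\gamma)^2.$$

Moreover, $\|\Delta V\|^2\le3\|\Delta w\|^2+3(\Delta\lambda)^2+3\bar\lambda^2\|\xi\|^2$. Combining these estimates with (8) and $\bar\lambda\le3\beta<\frac23$, we get

$$
\begin{aligned}
\|\Delta T\|^2-\|\xi\|^2&=2\langle\Delta V,\xi\rangle+\|\Delta V\|^2\\
&\le-2\mathcal E+3\|\Delta w\|^2+3(\Delta\gamma)^2-\bar\lambda(2-3\bar\lambda)\|\xi\|^2\le-\mathcal E/2.
\end{aligned}
$$

Together with (8), this proves (P5). It also proves (P6), because $w$ and $\lambda$ vanish at $\mathbf e$, and $\mathcal E=q+u\psi$ when $x'=\mathbf e$.

If $\|x\|=1$, then (7) gives $\langle Vx,x\rangle\le-\omega\le0$. For $\theta>0$ we have $\omega>0$ unless $x=\pm\mathbf e$. At $\mathbf e$ we have $Vx=0$, and at $-\mathbf e$ we have $\langle Vx,x\rangle=-\psi<0$. This proves (P7).

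Finally, the component of $Vx$ in $E$ is $-(Ay+\lambda y)$, and $\langle Ay,\lambda y\rangle\ge0$. Since $\|y\|\le1$, (P8) follows. □

The next lemma is the central estimate. Define positive numbers $\tau^*$ and $q^*$ by

$$\sum_je^{-\sigma_j\tau^*}\|y_0^j\|^2=\frac{r^2}2,\qquad q^*:=\sum_j\sigma_je^{-4\sigma_j\tau^*}\|y_0^j\|^2.$$

The first sum decreases continuously from $r^2$ to $0$ as a function of $\tau^*$, so $\tau^*$ is well defined. Neither number depends on $\theta$ or on the coefficients.

**Lemma 3** *There are $c_0,c_1>0$, depending only on $r$, such that every admissible sequence of the mapping* (5) *starting at $x_0$ satisfies, for all $n$ and $j$,*

$$\tau_n\le\tau^*+\beta^{-1}\log(1+n/q^*), \tag{9}$$

$$\|y_n^j\|\ge c_0e^{-2\sigma_j\tau_n}\|y_0^j\|. \tag{10}$$

*If $\sigma_j=\sigma$ for all $j$, then also*

$$\|y_n\|\ge c_1(n+1)^{-2\sigma/\beta}. \tag{11}$$

*Proof* A subscript $n$ denotes evaluation at $x_n$. The iteration reads

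$$y_{n+1}^j=\big(1-t_n(\lambda_n+\zeta_j)\big)y_n^j,\qquad z_{n+1}=z_n+t_n(\psi_n-\lambda_nz_n).$$

*Step 1: one-step estimates.* We have $\lambda_n+\sigma_j\le4\beta$ and $|\lambda_n+\zeta_j|^2\le2\lambda_n^2+2\eta\sigma_j\le\lambda_n+\sigma_j$. Hence

$$e^{-4t_n(\lambda_n+\sigma_j)}\le1-2t_n(\lambda_n+\sigma_j)\le|1-t_n(\lambda_n+\zeta_j)|^2\le1-t_n\sigma_j. \tag{12}$$

In particular,

$$0<(1-8\beta t_n)q_n\le q_{n+1}\le q_n,\qquad\|y_{n+1}\|^2\le\|y_n\|^2-t_nq_n.$$

Summing gives $q_n\tau_n\le1$. As $q_n\le\eta$, we have $1/q_n\ge\tau_n/2+1/(2\eta)$, and so

$$\omega_n\le2\eta q_ne^{-\tau_n/2}\le\beta q_ne^{-\tau_n/2}. \tag{13}$$

Since $0\le\lambda_n\le\psi_n$, the sequence $\{z_n\}$ is non-decreasing. Thus $z_n\ge r$ and $0\le u_n-u_{n+1}\le t_n\psi_n$. The function $\Psi$ is affine in $q$ with non-negative coefficients, and it is convex in $u$. Therefore

$$\psi_{n+1}\ge(1-8\beta t_n)\Psi(q_n,u_{n+1})\ge(1-8\beta t_n)(1-b_nt_n)\psi_n\ge(1-9\beta t_n)\psi_n.$$

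As $\beta<1/100$, we conclude that

$$q_{n+1}\ge e^{-10\beta t_n}q_n,\qquad\psi_{n+1}\ge e^{-10\beta t_n}\psi_n. \tag{14}$$

Finally, $z_n\psi_n-q_n\ge(r-1/K)\psi_n\ge r\psi_n/2$. By (7),

$$D_{n+1}+t_n^2\|Vx_n\|^2=D_n-2t_n\langle Vx_n,x_n\rangle\le D_n-t_n\min\{r\psi_n,\ D_n/3-2\omega_n\}. \tag{15}$$

*Step 2: approaching the sphere.* Let $N\le\infty$ be the first index with $D_N\le6\psi_N$. For $n<N$ we have $\gamma_n\le\psi_n<D_n/6$, so $\lambda_n=0$ and

$$D_{n+1}\le D_n-2t_n(z_n\psi_n-q_n)\le D_n-rKt_nq_n.$$

For every finite $n\le N$, it follows that $\sum_{k<n}t_kq_k\le1/(rK)=r^2/4$. By (12),

$$\frac{r^2}2\le r^2-2\sum_{k<n}t_kq_k\le\|y_n\|^2\le\sum_je^{-\sigma_j\tau_n}\|y_0^j\|^2.$$

Hence $\tau_n\le\tau^*$ for these $n$. If $N=\infty$, this proves (9). If $N<\infty$, the first inequality in (12) also gives $q_N\ge q^*$.

*Step 3: moving along the sphere.* Let $N<\infty$. For $n\ge N$, put

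$$s_n:=\tau_n-\tau_N,\qquad \Gamma_n:=6\psi_Ne^{-22\beta s_n}.$$

By (14), $\Gamma_n\le6\psi_n$. By (13) and $q_n\le q_N\le\psi_N$, we have $2\omega_n\le\beta\Gamma_n/3$.

We claim that $D_n\le\Gamma_n$ for all $n\ge N$. This is true for $n=N$. If it is true for $n$, then the minimum in (15) is at least $rD_n/6-2\omega_n$. Since $r/6=25\beta$, we obtain

$$D_{n+1}+t_n^2\|Vx_n\|^2\le\big(1-25\beta t_n+\tfrac13\beta t_n\big)\Gamma_n\le\Gamma_{n+1},$$

and the claim follows.

Admissibility gives $D_{n+1}\ge0$. As $6\psi_N\le1$, the last display therefore yields $t_n\|Vx_n\|\le e^{-11\beta s_n}$. On the other hand, $\|Vx_n\|\ge q_n\ge q^*e^{-10\beta s_n}$ by (P8) and (14). Thus $t_n\le e^{-\beta s_n}/q^*$, and

$$e^{\beta s_{n+1}}-e^{\beta s_n}\le2\beta t_ne^{\beta s_n}\le1/q^*.$$

Summing gives $e^{\beta s_n}\le1+n/q^*$, which proves (9).

*Step 4: the total effect of the radial correction.* By (P6) and convexity,

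$$\|x_{n+1}-\mathbf e\|^2\le\|x_n-\mathbf e\|^2-\tfrac12t_n(q_n+u_n\psi_n),$$

so $\sum_nt_n(q_n+u_n\psi_n)\le8$. By (P5) and $u_n\le\|x_n-\mathbf e\|$,

$$\|x_{n+1}-\mathbf e\|\le\|x_n-\mathbf e\|-t_n\sigma u_n/8,$$

so $\sum_nt_n\sigma u_n\le16$.

The definition of $\psi$ gives $\psi\le Kq+Lu\psi+\sigma u$, since the term containing $\mu$ vanishes unless $Lu>1$. Consequently,

$$\sum_nt_n\lambda_n\le\sum_nt_n\psi_n\le8L+16.$$

Now (12) proves (10) with $c_0:=e^{-16L-32}$.

If all $\sigma_j$ equal $\sigma$, then $\tau^*=(\log2)/\sigma$ and $q^*=\sigma r^2/16$. By (9),

$$\sigma\tau_n\le\log2+\frac\sigma\beta\log\frac{16}{\sigma r^2}+\frac\sigma\beta\log(n+1).$$

The middle term is bounded for $\sigma\in(0,\eta]$, so (11) follows from (10). □

The next two lemmas provide the matching upper bounds. The first holds for any closed convex set with nonempty interior, and its coefficients are fixed in advance.

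**Lemma 4** *Let $C$ be closed and convex, and let $T:C\to H$ be weakly inward and non-expansive with a fixed point $p$. Suppose that $B(x_0,\rho)\subset C$, where $\rho>0$, and let $m\ge\max\{8,2\|Vx_0\|/\rho\}$. Then the steps $t_n=1/(8n+m)$ generate an admissible sequence, and*

$$\sum_nt_n\|Vx_n\|^2\le\frac87\|x_0-p\|^2,\qquad\|Vx_n\|^2\le\frac{10\|x_0-p\|^2}{\log(1+8n/m)}\quad(n\ge1).$$

*Proof* Put $M:=\|Vx_0\|$. We show by induction that $B(x_n,2Mt_n)\subset C$. This holds for $n=0$. If it holds up to $n$, then by (P1) and (P4) the set $C$ contains the ball centred at $x_{n+1}$ of radius

$$2Mt_n(1-4t_n)\ge\frac{2Mt_n}{1+8t_n}=2Mt_{n+1},$$

where we used $t_n\le\frac18$. The two estimates follow from (P2), (P1) and $\tau_n\ge\frac18\log(1+8n/m)$. □

For $C=B$, we may take $m=8/(1-\|x_0\|)$ for all $T$.

**Lemma 5** *Let $\dim H=2$, let $T:B\to H$ be weakly inward and non-expansive, and let $0<\varepsilon\le1-\|x_0\|$. Then some admissible sequence starting at $x_0$ satisfies $\|Vx_n\|\le\varepsilon$ for all $n\ge e^{100/\varepsilon}$.*

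*Proof* Fix $p\in\operatorname{Fix}(T)$ and put

$$\delta:=\varepsilon^2/200,\qquad m:=\lceil2\delta^{-1}e^{81/\varepsilon}\rceil,\qquad t:=1/(4m).$$

Then $8t\le\delta e^{-81/\varepsilon}$. We use the constant step $t$ until the residual is at most $\varepsilon$, and the step $0$ afterwards. Write $d_k:=1-\|x_k\|$.

We first claim that, if $0\le d_k\le\delta$ and $\|Vx_k\|>\varepsilon$ for $k_0\le k\le k_1$, then

$$(k_1-k_0)t\le16/\varepsilon. \tag{16}$$

We may assume that $k_1-k_0\ge m$. Each step has length at most $4t$, so we can choose polar angles $\varphi_k$ of these points with $|\varphi_{k+1}-\varphi_k|\le8t$. They satisfy

$$\|x_i-x_j\|\le2\delta+\operatorname{dist}(\varphi_j-\varphi_i,2\pi\mathbb Z). \tag{17}$$

Consider the pairs $(i,j)$ with $k_0\le i$ and $i+m\le j\le k_1$. By (P2),

$$4\|x_i-x_j\|\ge\|x_i-p\|^2-\|x_j-p\|^2\ge\varepsilon^2/8.$$

By (17), the number $\varphi_j-\varphi_i$ is then at distance greater than $\delta>8t$ from $2\pi\mathbb Z$. Any two of these pairs can be joined, within this set of pairs, by changing one index by one at a time. Hence all the differences $\varphi_j-\varphi_i$ lie in the same component of $\mathbb R\setminus2\pi\mathbb Z$. Since $|\varphi_{k_0+m}-\varphi_{k_0}|\le2$, this component is $(0,2\pi)$ or $(-2\pi,0)$.

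For $i\le k\le i+m$, (P1) gives $\|Vx_k-Vx_i\|\le2\|x_k-x_i\|\le\|Vx_i\|/2$. Therefore $\|x_{i+m}-x_i\|\ge\|Vx_i\|/8>\varepsilon/8$, and (17) gives $|\varphi_{i+m}-\varphi_i|\ge\varepsilon/10$. These increments all have the same sign. Adding them over consecutive blocks of length $m$, we obtain $\lfloor(k_1-k_0)/m\rfloor\,\varepsilon/10<2\pi$, which implies (16).

Suppose now that $d_k\ge8t$ and $\|Vx_k\|>\varepsilon$ for all $k\le n$. By (P4), $x_{n+1}\in B$ and

$$d_{k+1}\ge(1-3t)d_k-8t^2\ge(1-4t)d_k\ge e^{-5t}d_k\qquad(k\le n).$$

Let $l\le n$ be the last index with $d_l>\delta$. It exists because $d_0\ge\varepsilon$. By (16), $(n+1-l)t\le16/\varepsilon+2t$, so

$$d_{n+1}\ge\delta e^{-81/\varepsilon}\ge8t.$$

By induction, the sequence is admissible. By (P2), the number of nonzero steps is at most $32m/\varepsilon^2\le e^{100/\varepsilon}$. □

We can now prove the main theorem.

**Theorem 1** *Let $B$ be the closed unit ball of a real Hilbert space $H$ and let $0<\|x_0\|<1$. There are $c,c'>0$, depending only on $\|x_0\|$, such that for every $n\ge2$:*

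1. *if $\dim H\ge3$, then $\dfrac c{\sqrt{\log n}}\le R_n(x_0)\le\dfrac{c'}{\sqrt{\log n}}$;*
2. *if $\dim H=2$, then $\dfrac c{\log n}\le R_n(x_0)\le\dfrac{c'}{\log n}$.*

*The lower bounds are realized by inward contractions depending on $n$. The upper bounds also hold for weakly inward non-expansive mappings.*

*Proof* The upper bound in 1 is Lemma 4. The upper bound in 2 follows from Lemma 5 with $\varepsilon=100/\log n$ whenever $\varepsilon\le1-\|x_0\|$. For the remaining $n$, it follows from $\|Vx_0\|\le4$.

For the lower bounds, we use (5) with $\theta=1$ and with all $\sigma_j$ equal to $\sigma:=\eta/\log(n+1)$. By Lemma 2, $T$ is an inward contraction. By (11), every admissible sequence satisfies

$$\|y_n\|\ge c_1e^{-2\eta/\beta}\ge c_1/e.$$

If $\dim H=2$, then $A=\sigma I$, and (P8) gives

$$\|Vx_n\|\ge\sigma\|y_n\|\ge\frac{c_1\eta}{e\log(n+1)}.$$

If $\dim H\ge3$, let $E_1\subset E$ be a plane containing $y_0$, and put $\zeta_1:=\sigma+i\sqrt{\eta\sigma-\sigma^2}$. On the rest of $E$, take $\zeta_j=\sigma$. Then (4) holds and $y_n\in E_1$, so

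$$\|Vx_n\|\ge|\zeta_1|\,\|y_n\|=\sqrt{\eta\sigma}\,\|y_n\|\ge\frac{c_1\eta}{e\sqrt{\log(n+1)}}.\qquad\square$$

In infinite dimension, one mapping can be slow for all $n$ at once.

**Theorem 2** *Let $\dim H=\infty$, let $0<\|x_0\|<1$, and let $\{\varepsilon_n\}_{n\ge1}$ be positive and non-increasing. The following are equivalent:*

1. *$\sum_n\varepsilon_n^2/n<\infty$;*
2. *there are an inward non-expansive mapping $T:B\to H$ and $c>0$ such that every admissible sequence starting at $x_0$ satisfies $\|x_n-Tx_n\|\ge c\varepsilon_n$ for all $n\ge1$.*

*Proof* If 2 holds, apply it to the sequence of Lemma 4. The first estimate of that lemma gives 1.

Assume 1, and put $n_j:=2^{2^j}$ for $j\ge0$. For $j\ge1$,

$$\sum_{n_{j-1}<n\le n_j}\frac{\varepsilon_n^2}n\ge2^{j-2}\varepsilon_{n_j}^2.$$

Hence $S:=\sum_j2^j\varepsilon_{n_j}^2$ is finite. Since $\dim E=\infty$, there are mutually orthogonal planes $E_j\subset E$, $j\ge0$, such that

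$$\|y_0^j\|^2=r^22^j\varepsilon_{n_j}^2/S.$$

Indeed, take any sequence of orthogonal planes and a vector in their sum with these component norms. Then apply an orthogonal transformation of $E$ that sends this vector to $y_0$.

On $E_j$, choose $\zeta_j$ with $\sigma_j=\eta2^{-j}$ and $|\zeta_j|^2=\eta\sigma_j$. On the rest of $E$, let $A=\eta I$. Define $T$ by (5) with $\theta=1$.

By (9), there is $M$ such that $\tau_n\le M\log n$ for all $n\ge2$ and all admissible sequences. If $n_j\le n<n_{j+1}$, then $\sigma_j\tau_n\le2\eta M$. By (P8) and (10),

$$\|Vx_n\|\ge|\zeta_j|\,\|y_n^j\|\ge\frac{c_0\eta re^{-4\eta M}}{\sqrt S}\,\varepsilon_{n_j}.$$

As $\varepsilon_{n_j}\ge\varepsilon_n$, this proves 2 for $n\ge2$. The case $n=1$ follows from (P1), after decreasing $c$. □

For instance, a single mapping forces $\|x_n-Tx_n\|\ge c/(\sqrt{\log n}\,\log\log n)$ for all $n\ge3$ and all admissible coefficients.

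**Theorem 3** *Let $\dim H\ge2$ and $0<\|x_0\|<1$. There are $c,M>0$ and $\kappa_0<1$, depending only on $\|x_0\|$, with the following property. For every $\kappa\in[\kappa_0,1)$ there is an inward $\kappa$-contraction $T:B\to H$, with fixed point $p$, all of whose admissible sequences starting at $x_0$ satisfy*

$$\|x_n-p\|\ge c(n+1)^{-M(1-\kappa)}\qquad(n\ge0).$$

*Conversely, every weakly inward $\kappa$-contraction $T:B\to H$, with fixed point $p$, has an admissible sequence satisfying $\|x_n-p\|\le2(1+\rho n)^{-(1-\kappa)/8}$, where $\rho:=1-\|x_0\|$.*

*Proof* Take $\kappa_0:=1-\eta/8$, $A:=8(1-\kappa)I$ and $\theta=1$. By Lemma 2, $T$ is an inward $\kappa$-contraction with $p=\mathbf e$. Since $\|x_n-p\|\ge\|y_n\|$, the lower bound is (11) with $M=16/\beta$.

For the converse, use Lemma 4 with $m=8/\rho$, together with $\|x_{n+1}-p\|\le(1-(1-\kappa)t_n)\|x_n-p\|$. □

**Remark 1** Theorem 1 of [1] also asserts strong convergence if $\sum_n(1-\alpha_n)<\infty$. Under the hypotheses of that theorem, this case never occurs.

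Indeed, suppose that $\sum_nt_n<\infty$, so that $x_n\to p\in\operatorname{Fix}(T)$. We have $\|x_{n+1}-p\|\ge(1-2t_n)\|x_n-p\|$, and $\prod_{n\ge N}(1-2t_n)>0$ for large $N$. Hence $x_N=p$. But then (2) gives $\alpha_n=\alpha_N<1$ for all $n\ge N$, a contradiction.

So the series always diverges in that setting. By (9), there are mappings for which no admissible coefficients make it diverge faster than logarithmically.

**Remark 2** The exponential cost is due to the one-step form of (1). On the ball, it disappears if Ishikawa's two-step scheme [12] is applied to $F:=(I+T)/2$. Let $T:B\to H$ be weakly inward and non-expansive, let $0<s\le\min\{\frac15,D(x_0)\}$, put $t:=s/2$, and set

$$\tilde x_n:=(1-s)x_n+sFx_n,\qquad x_{n+1}:=(1-t)x_n+tF\tilde x_n.$$

Then all these points lie in $B$, and $\min_{k<n}\|x_k-Tx_k\|\le8/\sqrt{sn}$.

To see this, put $W:=F-I=V/2$, which is $1$-Lipschitz, and $U_n:=\|Wx_n\|$. Comparing $x\ne0$ with $x/\|x\|$ gives $\langle Wx,x\rangle\le\|x\|(1-\|x\|)\le D(x)/2$ on $B$.

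We show by induction that $D(x_n)\ge sU_n^2/4$. This holds for $n=0$ because $U_0\le2$. If it holds for $n$, then

$$D(\tilde x_n)=D(x_n)-2s\langle Wx_n,x_n\rangle-s^2U_n^2\ge(1-s)D(x_n)-s^2U_n^2\ge0.$$

The vector $v:=F\tilde x_n-x_n=sWx_n+W\tilde x_n$ satisfies $(1-s)U_n\le\|v\|\le(1+s)U_n$ and

$$\langle v,x_n\rangle\le s\langle Wx_n,x_n\rangle+\tfrac12D(\tilde x_n)-s(1-s)U_n^2=\tfrac12D(x_n)-s(1-\tfrac s2)U_n^2.$$

Using $U_{n+1}\le(1+\frac65t)U_n$, we obtain

$$D(x_{n+1})\ge(1-t)D(x_n)+t\big[s(2-s)-t(1+s)^2\big]U_n^2\ge\tfrac s4(1+3t)U_n^2\ge\tfrac s4U_{n+1}^2.$$

Finally, for $p\in\operatorname{Fix}(T)$,

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-t(1-t)\|v\|^2\le\|x_n-p\|^2-\tfrac s{16}\|Vx_n\|^2,$$

and summation gives the stated rate.

The following example shows that the particular rule (2) has no uniform rate at all, even for contractions of the disc with a fixed constant.

**Example 1** Let $\dim H=2$, $0<\|x_0\|<1$ and $A=\eta I$. Denote the mapping (5) by $T_\theta$. It is a $(1-\eta/8)$-contraction for every $\theta\in[0,1]$. Apply rule (2), whose steps are non-increasing and at most $\frac12$.

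By (9), there is $N_1$, independent of $\theta$, such that the first index $k$ with $t_k<\frac12$ satisfies $k<N_1$. Then $\alpha_k=h(x_k)>0$, so $\|x_{k+1}\|=1$. Inequality (15) now gives

$$t_{k+1}\|Vx_{k+1}\|^2\le2\omega_{k+1}\le2\theta.$$

By (P8) and (10), $\|Vx_{k+1}\|\ge c_0\eta re^{-2\eta N_1}$. Hence $t_n\le M\theta$ for all $n>k$, with $M$ independent of $\theta$. Applying (P8) and (10) again, we get

$$\|x_n-T_\theta x_n\|\ge c_0\eta r\exp\big(-2\eta(N_1+M\theta n)\big).$$

For the inward mapping $T_{1/n}$, the residual at step $n$ is therefore bounded below by a positive constant independent of $n$. For the weakly inward mapping $T_0$, the algorithm stops at a point that is not fixed. Thus Theorem 1 of [1] does not extend to weakly inward mappings, which answers the first part of Question 3 there.

We close with two questions that our arguments leave open.

**Question 1** The lower bound $1/\sqrt{\log n}$ uses the rotations of the ball. Which smooth and strictly convex bodies in $\mathbb R^3$ have this optimal rate, and can some of them have the planar rate $1/\log n$?

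**Question 2** What condition replaces $\sum_n\varepsilon_n^2/n<\infty$ in Theorem 2 when $H$ is finite-dimensional?

## References

1. Colao, V, Marino, G: Krasnoselskii-Mann method for non-self mappings. Fixed Point Theory Appl. **2015**, 39 (2015)
2. Cominetti, R, Soto, JA, Vaisman, J: On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis. Isr. J. Math. **199**, 757-772 (2014)
3. Bravo, M, Cominetti, R: Sharp convergence rates for averaged nonexpansive maps. Isr. J. Math. **227**, 163-188 (2018)
4. Bravo, M, Cominetti, R, Pavez-Signé, M: Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces. Math. Program. **175**, 241-262 (2019)
5. Guo, M, Li, X, Su, Y: On an open question of V. Colao and G. Marino presented in the paper "Krasnoselskii-Mann method for non-self mappings". SpringerPlus **5**, 1328 (2016)
6. Tufa, AR, Daman, O, Motsumi, T: Approximating common fixed points of a finite family of non-self mappings in Hilbert spaces. J. Anal. **29**(3), 947 (2021)
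7. Colao, V, Marino, G, Hussain, N: On the approximation of fixed points of non-self strict pseudocontractions. Rev. R. Acad. Cienc. Exactas Fís. Nat., Ser. A Mat. **111**, 159-165 (2017)
8. Horváth, Z, Song, Y, Terlaky, T: Invariance preserving discretization methods of dynamical systems. arXiv:1607.01106 (2016)
9. Allibhoy, A, Cortés, J: Control barrier function based design of gradient flows for constrained nonlinear programming. arXiv:2204.01930 (2022)
10. Ames, AD, Xu, X, Grizzle, JW, Tabuada, P: Control barrier function based quadratic programs for safety critical systems. IEEE Trans. Autom. Control **62**(8), 3861-3876 (2017)
11. Browder, FE: Fixed-point theorems for noncompact mappings in Hilbert space. Proc. Natl. Acad. Sci. USA **53**, 1272-1276 (1965)
12. Ishikawa, S: Fixed points by a new iteration method. Proc. Am. Math. Soc. **44**, 147-150 (1974)
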